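\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{{\bf u}}
\newcommand{\Abu}{A_{\bf u}}
\newcommand{\Sbu}{S_{\bf u}}
\newcommand{\fd}{f^\dagger}
\newcommand{\calR}{\mathscr{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\dist}{\mathsf{d}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Optimal rates for convex regularization\\ in statistical inverse learning}
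\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $f$ from values of $Af$ at $N$ random points, observed with noise of level $\delta$, by Tikhonov regularization with a $p$-homogeneous penalty, $1<p\le2$. Under the classical source condition, Bubba, Burger, Helin and Ratti obtained the rate $(\delta^2/N)^{1/3}$ in the symmetric Bregman distance and asked for optimal rates. We answer this question for Besov penalties, for all operators and design measures that their assumptions admit. The rate is $(\delta^2/N)^{b/(2b+1)}$, where $b\ge1$ is the decay exponent of the eigenvalues of a family of weighted covariance operators. It is attained by a parameter choice that uses neither $b$, $\delta$ nor the design measure. Conversely, if any estimator achieves this rate, then the eigenvalues have this decay. For semidiscrete X-ray tomography the exponent improves from $1/3$ to at least $3/7$, for every distribution of the angles.
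\end{abstract}

\section{Introduction}

In statistical inverse learning an unknown is observed indirectly, at points drawn from a distribution that the observer does not know. For regularization in Hilbert spaces the attainable accuracy is well understood: Blanchard and M\"ucke \cite{BM} expressed the minimax rate through the eigenvalues of a covariance operator. Penalties that promote sparsity lead to nonlinear estimators, to which this spectral description does not apply. Our aim is to find its replacement.

Let $A$ be a linear operator from a Banach space $X$ to functions on a set $U$ with values in a Hilbert space $V$. The data are
\begin{equation}\label{eq:data}
 g_i^\delta=(A\fd)(u_i)+\delta\epsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the $u_i$ are i.i.d.\ with law $\mu$, and the ground truth $\fd$ is estimated by
\begin{equation}\label{eq:tikh}
 f_\alpha=\argmin_{f\in X}\Big\{\frac1{2N}\sum_{i=1}^N\norm{(Af)(u_i)-g_i^\delta}_V^2+\alpha R(f)\Big\},
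 \qquad R(f)=\frac1p\norm f_X^p,
\end{equation}
with $1<p\le2$. Bubba, Burger, Helin and Ratti \cite[Thm.~4.11]{BBHR} proved a general convergence rate for \eqref{eq:tikh} in the symmetric Bregman distance $D_R$. For Besov penalties and under the classical source condition it reads \cite[Cor.~5.6]{BBHR}
\begin{equation}\label{eq:old}
 \E D_R(f_\alpha,\fd)\lesssim\Big(\frac{\delta^2}N\Big)^{1/3}+\frac1N .
\end{equation}
They gave no lower bounds and left open whether optimal rates can be reached.

A Besov penalty is an $\ell^p$ penalty on the coefficients $f_j$ of $f$ in a rescaled wavelet basis $(e_j)$. We show that the rate is decided by the numbers
\begin{equation}\label{eq:Lambda}
 \Lambda_m=\sup_{f\in\Omega}\ \lambda_m\Big(\sum_j|f_j|^{2-p}\,Ae_j\otimes Ae_j\Big),
\end{equation}
where $\Omega$ is the source set and $\lambda_m$ is the $m$-th largest eigenvalue on $L^2(U,\mu;V)$. Our contributions are the following.
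\begin{itemize}
\item In theorem \ref{thm:rate} we prove that $\Lambda_m\lesssim m^{-b}$ implies
\[
 \E D_R(f_{\hat\alpha},\fd)\lesssim\Big(\frac{\delta^2}N\Big)^{\frac b{2b+1}}+\frac1N ,
\]
where $\hat\alpha$ is chosen from the data without knowledge of $b$, $\delta$ or $\mu$. The assumptions of \cite{BBHR} always allow $b=1$, which is \eqref{eq:old}. Under those assumptions alone we also get $o(N^{-1/3})$ for fixed $\delta$. Both results follow from a bound in terms of a local effective dimension (theorem \ref{thm:local}).
\item Theorem \ref{thm:main}, our main result, adds the converse: if \emph{any} estimator has worst-case risk $O(N^{-b/(2b+1)})$ on $\Omega$, then $\Lambda_m=O(m^{-b})$. Thus $f_{\hat\alpha}$ attains the minimax exponent for each individual pair $(A,\mu)$ of infinite rank (corollary \ref{cor:exponent}). The operator need not be injective, nearly diagonal or smoothing of a given order.
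\item For $p<2$ a perturbation of $A$ of rank one can change the minimax exponent (remark \ref{rem:rankone}). Hence the decay of the approximation numbers of $A$ cannot take the place of \eqref{eq:Lambda}. The term $1/N$ cannot be removed (remark \ref{rem:floor}).
\item For general norms, theorem \ref{thm:general} gives the exponent $b/(2b+1)$ under an abstract concentration hypothesis. Its case $b=1$ is the rate of \cite[Thm.~4.11]{BBHR}.
\item For the tomography problem of \cite{BBHR} we obtain the exponent $(2p+2)/(5p+4)\ge3/7$, uniformly in $\mu$ (proposition \ref{prop:radon}).
\end{itemize}
The lower bounds concern Besov penalties, Gaussian noise and source elements bounded in $L^2(\mu)$. We do not claim optimality for general norms, and we do not treat $p=1$.

Rates in the Bregman distance under a source condition go back to \cite{BO}. The analysis of \cite{BBHR} was carried over to shearlets and to space-time priors in \cite{BR,BHLR}; see also the survey \cite{RHM}. For $p=2$ the $\Lambda_m$ are the eigenvalues of the usual covariance operator, and our rate is that of \cite{BM} for source exponent $1/2$. In the white noise model, Weidling, Sprung and Hohage \cite{WSH} proved optimal rates for finitely smoothing operators and Besov penalties with fine index at least two, which excludes $B^s_{pp}$ with $p<2$. Closest to the present work is that of Rastogi, Bubba, Helin and Ratti \cite{RBHR}, who give upper and lower rates in norm for the $\ell^1$ penalty under random design. They assume a variational source condition and a two-sided weighted $\ell^2$ estimate for the operator, and use the effective dimension of a fixed reproducing kernel space containing its range. Joseph and Rajan \cite{JR} obtain upper rates in general Banach spaces and note that these are not sharp in general.

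Several of our tools are borrowed. The noise is split like a source element as in \cite{BHK}, and the effective dimension is used as in \cite{CDV}. The weights of lemma \ref{lem:weights} come from the determinant maximization of Kiefer and Wolfowitz \cite{KW} and Lewis \cite{Lewis}, applied to ridge leverage scores \cite{AM}. The parameter choice is a form of Lepskii's principle \cite{Lepskii}, studied for kernel methods in \cite{LMP}. The combination of entropy with Fano's inequality follows the tradition of \cite{YB}.

Section \ref{sec:prelim} fixes the setting and section \ref{sec:bregman} contains a deterministic error bound. Upper rates are proved in section \ref{sec:upper} and their optimality in section \ref{sec:lower}. Section \ref{sec:xray} treats tomography. Elementary inequalities are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $1<p\le2$, $q=p/(p-1)$ and $\sigma=\delta/\sqrt N$. The constants in $\lesssim$ and $\simeq$ never depend on $N$ or $\alpha$. In sections \ref{sec:bregman} and \ref{sec:upper} they depend only on $p$ and on the constants named in the hypotheses. We write $x^{[t]}=\operatorname{sign}(x)|x|^t$, componentwise for sequences.

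\subsection{Sampling operator and noise}

Let $(U,\mu)$ be a probability space, $V$ a separable real Hilbert space and $Y_\mu=L^2(U,\mu;V)$. The operator $A$ is bounded from $X$ to the bounded measurable functions $U\to V$ with the supremum norm, and $A_\mu:X\to Y_\mu$ is the induced operator. The space $V_N=V^N$ carries the inner product $\frac1N\sum_i\ip{v_i}{v_i'}_V$. We put $\Sbu g=(g(u_i))_{i=1}^N$ and $\Abu=\Sbu A$.

The noise vector $\epsilon=(\epsilon_i)_{i=1}^N\in V_N$ is independent of the design $\bu=(u_i)_{i=1}^N$. Its entries are i.i.d.\ and centred, and $\E|\ip{\epsilon_1}v_V|^q\le M^q\norm v_V^q$ for all $v\in V$. This is weaker than the Bernstein condition of \cite{BBHR}. Lemma \ref{lem:moments}(a) gives
\begin{equation}\label{eq:noise}
 \big(\E|\ip{\epsilon}{v}_{V_N}|^q\big)^{2/q}\lesssim N^{-1}\norm v_{V_N}^2,\qquad v\in V_N .
\end{equation}

\subsection{Problem setting}

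The symmetric Bregman distance is $D_R(f,\tilde f)=\ip{R'(f)-R'(\tilde f)}{f-\tilde f}$, and we write $r^\dagger=R'(\fd)$.

\begin{assumption}\label{ass:X}
The space $X$ is separable and reflexive, $R$ is G\^ateaux differentiable, and there is $c_X>0$ such that
$D_R(f+h,f)\ge c_X(\norm f_X+\norm h_X)^{p-2}\norm h_X^2$ for all $f$ and all $h\neq0$.
\end{assumption}

This is the Xu--Roach inequality on which \cite[Lemma 4.1]{BBHR} rests. It is in force throughout. The minimizer \eqref{eq:tikh} is then unique, and it is measurable as in \cite[Sec.~4]{BBHR}.

The $B^s_{pp}$ penalty in dimension $d$ is $R(f)=\frac1p\sum_jc_j|\ip f{\psi_j}|^p$. Here $(\psi_j)$ is an orthonormal wavelet basis, $|j|$ is the scale of $\psi_j$ and $c_j=2^{|j|d(p(s/d+1/2)-1)}$. In the basis $e_j=c_j^{-1/p}\psi_j$ the space $X$ becomes $\ell^p$, with $R'(f)=f^{[p-1]}$. By lemma \ref{lem:scalar},
\begin{gather}
 D_R(f+h,f)\simeq\sum_{j:\,h_j\ne0}h_j^2(|f_j|+|h_j|)^{p-2},\label{eq:Dlocal}\\
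 \frac4{pq}\dist(f,\tilde f)^2\le D_R(f,\tilde f)\le2\,\dist(f,\tilde f)^2,
 \qquad \dist(f,\tilde f):=\norm{f^{[p/2]}-\tilde f^{[p/2]}}_2 .\label{eq:mazur}
\end{gather}
The function $\dist$ is the metric induced by the Mazur map. Assumption \ref{ass:X} follows from \eqref{eq:Dlocal} and H\"older's inequality.

\begin{assumption}\label{ass:besov}
We have $X=\ell^p$, and the functions $\phi_j=Ae_j$ satisfy $\sum_ja_j^q\le1$, where $a_j=\sup_u\norm{\phi_j(u)}_V$.
\end{assumption}

Up to the normalization of $A$, this is \cite[Assumption 5.3]{BBHR}. It makes $A_\mu$ compact, with norm at most one. The source sets are
\[
 \Omega(L)=\{f\in\ell^p\;|\;f^{[p-1]}=A_\mu^*w,\ \norm w_{Y_\mu}\le L\},\qquad\Omega=\Omega(1).
\]
They contain those of \cite[Assumption 5.1]{BBHR}, where $w$ is bounded in a norm that dominates the supremum norm. We have $\Omega(L)=L^{q-1}\Omega$, and $\norm f_p\le1$ on $\Omega$. Dividing $\fd$ and $\delta$ by $L^{q-1}$ and $\alpha$ by $L^{q-2}$ divides $D_R(f_\alpha,\fd)$ by $L^q$, so we state all results for $L=1$.

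Let $\theta=p/(2-p)\in(1,\infty]$, so that $1/\theta+2/q=1$. To a nonnegative sequence $\omega\in\ell^\theta$ we attach an operator on $Y_\mu$ and its effective dimension,
\[
 B_\omega=\sum_j\omega_j\,\phi_j\otimes\phi_j,\qquad \calN_\omega(\alpha)=\tr[B_\omega(B_\omega+\alpha)^{-1}].
\]
H\"older's inequality and the bound $(B_{\omega+\omega'}+\alpha)^{-1}\preceq(B_\omega+\alpha)^{-1}$ give
\begin{equation}\label{eq:trace}
 \tr B_\omega\le\sum_j\omega_ja_j^2\le\norm\omega_\theta,\qquad
 \calN_{\omega+\omega'}(\alpha)\le\calN_\omega(\alpha)+\calN_{\omega'}(\alpha).
\end{equation}
Put $\omega(f)=(|f_j|^{2-p})_j$, with $0^0=1$, and $\omega^\dagger=\omega(\fd)$. Then $\Lambda_m=\sup_{f\in\Omega}\lambda_m(B_{\omega(f)})$. Since $\norm{\omega(f)}_\theta\le1$ on $\Omega$, we always have $\Lambda_m\le1/m$.

\section{A bound on the Bregman distance}\label{sec:bregman}

We measure residuals in $X^*$ by the conjugate of the error functional itself,
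\[
 \Psi(z)=\sup_{h\in X}\{2\ip zh-D_R(\fd+h,\fd)\}.
\]
This function is convex and nonnegative, and $\Psi(0)=0$.

\begin{prop}\label{prop:det}
Let $\alpha>0$, and let $\bar w,y\in V_N$ and $\zeta,z\in X^*$ satisfy
\begin{equation}\label{eq:split}
 r^\dagger=\Abu^*\bar w+\zeta,\qquad\delta\Abu^*\epsilon=\Abu^*y+\alpha z .
\end{equation}
Then, for all $\beta\ge\alpha$,
\[
 D_R(f_\beta,\fd)\le\beta\norm{\bar w}_{V_N}^2+Z,\qquad
 Z:=\frac{\norm y_{V_N}^2}\alpha+\frac12\Psi(2z)+\frac12\Psi(-2\zeta).
\]
\end{prop}

\begin{proof}
Write $h=f_\beta-\fd$, $D=D_R(f_\beta,\fd)$ and $z'=\frac\alpha\beta z-\zeta$. Testing the optimality condition for $f_\beta$ with $h$ gives
\begin{align*}
 \norm{\Abu h}_{V_N}^2+\beta D&=\ip{\delta\Abu^*\epsilon-\beta r^\dagger}h
 =\ip{y-\beta\bar w}{\Abu h}_{V_N}+\beta\ip{z'}h\\
 &\le\norm{\Abu h}_{V_N}^2+\tfrac14\norm{y-\beta\bar w}_{V_N}^2+\tfrac\beta2\big(D+\Psi(z')\big).
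\end{align*}
Hence $D\le\beta\norm{\bar w}_{V_N}^2+\beta^{-1}\norm y_{V_N}^2+\Psi(z')$. Since $\alpha\le\beta$, the properties of $\Psi$ give $\Psi(z')\le\frac12\Psi(2z)+\frac12\Psi(-2\zeta)$.
\end{proof}

\begin{lemma}\label{lem:Psi}
We have $\Psi(z)\lesssim\norm{\fd}_X^{2-p}\norm z_{X^*}^2+\norm z_{X^*}^q$. If $X=\ell^p$, then
\begin{equation}\label{eq:Psi}
 \Psi(z)\lesssim\sum_j\omega_j^\dagger z_j^2+\norm z_q^q .
\end{equation}
\end{lemma}

\begin{proof}
For numbers $x,z\ge0$ and $h>0$, the quantity $h^2(x+h)^{p-2}$ is at least $\frac12x^{p-2}h^2$ if $h\le x$, and at least $\frac12h^p$ otherwise. In both cases Young's inequality gives
\[
 2zh-ch^2(x+h)^{p-2}\le C(c,p)\,(x^{2-p}z^2+z^q).
\]
Apply this to the norms in assumption \ref{ass:X}, or to each coordinate in \eqref{eq:Dlocal}.
\end{proof}

\section{Convergence rates for $p$-homogeneous regularizers}\label{sec:upper}

\subsection{General norms}

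For $r\in X^*$ let
\[
 \calR(\beta,\bu;r)=\min_{v\in V_N}\Big\{\frac1q\norm{r-\Abu^*v}_{X^*}^q+\frac\beta2\norm v_{V_N}^2\Big\}.
\]
In \cite{BBHR} this functional is applied to $r^\dagger$. We apply it to the noise as well.

\begin{thm}[General norms]\label{thm:general}
Let $R(\fd)\le L$, $\sigma\le1$, $Q>0$ and $b\ge1$. Suppose that for all $\beta>0$ and all integers $m\ge1$,
\begin{align}
 \E\calR(\beta,\bu;r^\dagger)&\le D_1\beta+D_2N^{-Q},\label{eq:H1}\\
 \E\calR(\beta,\bu;\Abu^*\epsilon)&\le D_3\big(\beta m/N+(m^{1-b}/N)^{q/2}\big).\label{eq:H2}
\end{align}
Then $\E D_R(f_\alpha,\fd)\lesssim\alpha$ for $\alpha=\max\{(\delta^2/N)^{b/(2b+1)},N^{-2Q/q}\}$.
\end{thm}

\begin{proof}
Let $\bar w$ be the minimizer in \eqref{eq:H1} for $\beta=N^{-Q}$, and define $\zeta$ by \eqref{eq:split}. Then $\E\norm{\bar w}^2\lesssim1$ and $\E\norm\zeta^q\lesssim N^{-Q}\le\alpha^{q/2}$.

Take $m=\lceil\alpha^{-1/b}\rceil$, so that $m^{-b}\le\alpha$ and $\sigma^2m\le2\alpha^2$. Let $v$ be the minimizer in \eqref{eq:H2} for the $\beta$ that makes the two terms on the right equal. Then $y=\delta v$ and $z=\frac\delta\alpha\Abu^*(\epsilon-v)$ satisfy \eqref{eq:split}, and
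\[
 \E\norm y^2\lesssim\sigma^2m\lesssim\alpha^2,\qquad\E\norm z^q\lesssim(\sigma^2m/\alpha)^{q/2}\lesssim\alpha^{q/2}.
\]
As $q\ge2$ and $\alpha\le1$, proposition \ref{prop:det} and lemma \ref{lem:Psi} give the claim.
\end{proof}

\begin{rem}
The concentration hypotheses of \cite[Thm.~4.11]{BBHR} are \eqref{eq:H1} and $\E\norm{\Abu^*\epsilon}^q\lesssim N^{-q/2}$. The latter gives \eqref{eq:H2} with $b=1$ by taking $v=0$. For standard Gaussian noise in finite dimension, \eqref{eq:H2} holds whenever there are operators $A_m$ of rank at most $m$ with $\E\norm{(A-A_m)_\bu^*\epsilon}^q\lesssim(m^{1-b}/N)^{q/2}$. To see this, let $v$ be the projection of $\epsilon$ onto the range of $(A_m)_\bu$. Then $\E\norm v^2\le m/N$, and $\Abu^*(\epsilon-v)$ is the conditional expectation of $(A-A_m)_\bu^*\epsilon$ given $\bu$ and $\epsilon-v$.
\end{rem}

\subsection{Besov regularizers and the local effective dimension}

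From now on assumption \ref{ass:besov} holds. For $\fd\in\Omega$ and $0<\alpha\le1$ we define the \emph{local effective dimension}
\[
 \calN(\alpha;\fd)=\sup_{\omega\in W_\alpha}\calN_{\omega^\dagger+\omega}(\alpha),\qquad
 W_\alpha=\{\omega\ge0\;|\;\norm\omega_\theta\le\alpha^{1/\theta}\}.
\]
We will split the noise by ridge regression in an auxiliary weighted Hilbert space. The next lemma selects weights that control both terms of \eqref{eq:Psi} at once. They enter only the proofs.

\begin{lemma}\label{lem:weights}
There is $\bar\omega\in\omega^\dagger+W_\alpha$ such that the numbers $\tau_j=\norm{(B_{\bar\omega}+\alpha)^{-1/2}\phi_j}_{Y_\mu}$ satisfy
\[
 \sum_j\omega^\dagger_j\tau_j^2+\alpha^{1/\theta}\norm\tau_q^2=\sum_j\bar\omega_j\tau_j^2\le\calN(\alpha;\fd).
\]
\end{lemma}

\begin{proof}
The set $W_\alpha$ is convex, and compact for coordinatewise convergence. On it the map $\omega\mapsto B_{\omega^\dagger+\omega}$ is continuous in trace norm, because $\sum_{j>n}\omega_ja_j^2\le(\sum_{j>n}a_j^q)^{2/q}$. Thus $\log\det(I+\alpha^{-1}B_{\omega^\dagger+\omega})$ has a maximizer $\omega^*\in W_\alpha$. Put $\bar\omega=\omega^\dagger+\omega^*$. Differentiating from $\omega^*$ towards any $\omega\in W_\alpha$ gives
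\[
 0\ge\tr[(B_{\bar\omega}+\alpha)^{-1}(B_\omega-B_{\omega^*})]=\sum_j(\omega_j-\omega_j^*)\tau_j^2 .
\]
By the duality of $\ell^\theta$ and $\ell^{q/2}$, this means $\sum_j\omega_j^*\tau_j^2=\alpha^{1/\theta}\norm\tau_q^2$. Finally, $\sum_j\bar\omega_j\tau_j^2=\calN_{\bar\omega}(\alpha)$.
\end{proof}

\begin{prop}\label{prop:noise}
Let $\fd\in\Omega$ and $1/N\le\alpha\le1$, and suppose that
\begin{equation}\label{eq:balance}
 \sigma^2\big(1+\calN(\alpha;\fd)\big)\le K\alpha^2 .
\end{equation}
Then there are $y,z$ as in \eqref{eq:split} with $\E\norm y_{V_N}^2\lesssim\alpha^2$ and $\E\Psi(2z)\lesssim\alpha$.
\end{prop}

\begin{proof}
Take $\bar\omega$ and $\tau$ from lemma \ref{lem:weights}, and let $Tx=\sum_j\bar\omega_j^{1/2}x_j\phi_j$ for $x\in\ell^2$. Since $\norm{\bar\omega}_\theta\le2$, \eqref{eq:trace} gives $\norm{Tx}_\infty\le\sqrt2\norm x_2$. On $Y_\mu$ we have $TT^*=B_{\bar\omega}$. The empirical counterparts are
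\[
 \hat B=(\Sbu T)(\Sbu T)^*=\sum_j\bar\omega_j\,\Sbu\phi_j\otimes\Sbu\phi_j,\qquad
 \hat\tau_j=\norm{(\hat B+\alpha)^{-1/2}\Sbu\phi_j}_{V_N}.
\]
We first show that
\begin{equation}\label{eq:tauhat}
 \E\hat\tau_j^2\le\tau_j^2,\qquad\E\hat\tau_j^q\lesssim\tau_j^q+a_j^q .
\end{equation}
The value of the ridge regression problem for $\phi_j$ is
\[
 \min_{x\in\ell^2}\big\{\alpha^{-1}\norm{\phi_j-Tx}_{Y_\mu}^2+\norm x_2^2\big\}=\ip{(TT^*+\alpha)^{-1}\phi_j}{\phi_j}_{Y_\mu}=\tau_j^2,
\]
and the same formula in $V_N$ gives $\hat\tau_j^2$. Insert the minimizer $x^j$ of the first problem into the second:
\[
 \hat\tau_j^2\le\norm{x^j}_2^2+\sum_{i=1}^N\xi_i,\qquad\xi_i=\frac1{\alpha N}\norm{(\phi_j-Tx^j)(u_i)}_V^2 .
\]
The right-hand side has mean $\tau_j^2$. As $\norm{x^j}_2\le\tau_j$ and $\alpha N\ge1$, the independent variables $\xi_i$ lie in $[0,\kappa_j]$ with $\kappa_j=(a_j+\sqrt2\tau_j)^2$, and $\sum_i\E\xi_i\le\kappa_j$. Lemma \ref{lem:moments}(b) gives $\E(\sum_i\xi_i)^{q/2}\lesssim\kappa_j^{q/2}$, which proves \eqref{eq:tauhat}.

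Now set
\[
 y=\delta\hat B(\hat B+\alpha)^{-1}\epsilon,\qquad z=\delta\Abu^*(\hat B+\alpha)^{-1}\epsilon,
\]
so that the second identity in \eqref{eq:split} holds. Abbreviate $\calN=\calN(\alpha;\fd)$. Condition on $\bu$ and use \eqref{eq:noise} in an eigenbasis of $\hat B$. This gives
\[
 \E\norm y_{V_N}^2\lesssim\sigma^2\,\E\tr[\hat B(\hat B+\alpha)^{-1}]=\sigma^2\sum_j\bar\omega_j\E\hat\tau_j^2\le\sigma^2\calN\lesssim\alpha^2 .
\]
Next, $z_j=\delta\ip\epsilon{(\hat B+\alpha)^{-1}\Sbu\phi_j}_{V_N}$ and $\norm{(\hat B+\alpha)^{-1}\Sbu\phi_j}_{V_N}^2\le\hat\tau_j^2/\alpha$. By \eqref{eq:noise}, \eqref{eq:tauhat} and lemma \ref{lem:weights},
\begin{align*}
 \E\sum_j\omega_j^\dagger z_j^2&\lesssim\frac{\sigma^2}\alpha\calN\lesssim\alpha,\\
 \E\norm z_q^q&\lesssim\Big(\frac{\sigma^2}\alpha\Big)^{q/2}\big(\norm\tau_q^q+1\big)
 \le\Big(\frac{\sigma^2(\calN+1)}{\alpha^{1+1/\theta}}\Big)^{q/2}\lesssim\alpha^{(1-1/\theta)q/2}=\alpha .
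\end{align*}
The bound \eqref{eq:Psi} finishes the proof.
\end{proof}

The source element is only square integrable. We truncate it at a level that depends on the design, so that its empirical norm is bounded for every sample.

\begin{prop}\label{prop:source}
For $\fd\in\Omega$ there are $\bar w,\zeta$ as in \eqref{eq:split} with $\norm{\bar w}_{V_N}\le2$ and $\E\Psi(-2\zeta)\lesssim1/N$.
\end{prop}

\begin{proof}
Let $r^\dagger=A_\mu^*w$ with $\norm w_{Y_\mu}\le1$. For $k=1,\dots,N$ put
\[
 w_k=w\,{\bf 1}\{\norm w_V^2\le N/k\},\qquad\zeta^k=r^\dagger-\Abu^*\Sbu w_k .
\]
Let $k_*$ be the first $k$ with $\norm{\Sbu w_k}_{V_N}\le2$. It exists because $\norm{w_N}_\infty\le1$. We take $\bar w=\Sbu w_{k_*}$ and $\zeta=\zeta^{k_*}$. The variable $k\norm{\Sbu w_k}_{V_N}^2$ is a sum of independent terms in $[0,1]$ and has mean at most $k$. By lemma \ref{lem:moments}(b), $\Prob(k_*>k)\le e^{(e-1)k-4k}\le e^{-2k}$.

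Fix $j,k$ and let $\xi_i=\ip{w_k(u_i)}{\phi_j(u_i)}_V$. Then
\[
 \zeta_j^k=\ip{w-w_k}{\phi_j}_{Y_\mu}-\frac1N\sum_i(\xi_i-\E\xi_i).
\]
The first term is at most $a_j\sqrt{k/N}$ in absolute value. Since $|\xi_i|\le a_j\sqrt N$ and $\E\xi_i^2\le a_j^2$, lemma \ref{lem:moments}(a) gives $\E|\zeta_j^k|^{2q}\lesssim a_j^{2q}(k/N)^q$. By the Cauchy--Schwarz inequality,
\[
 \E\norm\zeta_q^q\le\sum_j\sum_k\Prob(k_*=k)^{1/2}\big(\E|\zeta_j^k|^{2q}\big)^{1/2}
 \lesssim\sum_ke^{-k}(k/N)^{q/2}\lesssim N^{-q/2}.
\]
Now use the first bound of lemma \ref{lem:Psi}.
\end{proof}

We choose the parameter from the grid $G=\{2^{-k}\;|\;0\le k\le\log_2N\}$ by
\begin{equation}\label{eq:rule}
 \hat\alpha=\min\big\{\beta\in G\;\big|\;\dist(f_\beta,f_{\beta'})^2\le5pq\,\beta'\ \text{ for all }\beta'\in G,\ \beta'\ge\beta\big\}.
\end{equation}
The set on the right contains $1$. The rule uses the radius of the source set, here normalized to one, but neither $\delta$ nor $\mu$.

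\begin{thm}[Local estimate]\label{thm:local}
Suppose that assumption \ref{ass:besov} holds. Let $\fd\in\Omega$, and let $\alpha\in[1/N,1]$ satisfy \eqref{eq:balance}. Then
\[
 \E D_R(f_\alpha,\fd)+\E D_R(f_{\hat\alpha},\fd)\le C\alpha,
\]
where $C$ depends only on $p$, $M$ and $K$.
\end{thm}

\begin{proof}
Propositions \ref{prop:det}, \ref{prop:noise} and \ref{prop:source} give a random variable $Z\ge0$ with $\E Z\lesssim\alpha$ and
\begin{equation}\label{eq:path}
 D_R(f_\beta,\fd)\le4\beta+Z\qquad\text{for all }\beta\ge\alpha .
\end{equation}
This proves the bound for $f_\alpha$. Let $\beta_0$ be the smallest point of $G$ that is at least $\min\{1,\max\{\alpha,Z\}\}$. Then $\alpha\le\beta_0\le2\max\{\alpha,Z\}$. If $\beta_0<1$, then $Z\le\beta_0$, and \eqref{eq:mazur} and \eqref{eq:path} give $\dist(f_{\beta'},\fd)^2\le\frac54pq\,\beta'$ for all $\beta'\ge\beta_0$. By the triangle inequality $\beta_0$ belongs to the set in \eqref{eq:rule}, as it also does when $\beta_0=1$. Hence $\hat\alpha\le\beta_0$ and $\dist(f_{\hat\alpha},f_{\beta_0})^2\le5pq\,\beta_0$. Using \eqref{eq:mazur} and \eqref{eq:path} again, we get $D_R(f_{\hat\alpha},\fd)\lesssim\alpha+Z$.
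\end{proof}

\subsection{Rates under eigenvalue decay}

The local effective dimension involves arbitrary weights in $\ell^\theta$, whereas $\Lambda_m$ involves only the weights generated by the source set. A random source element connects the two.

\begin{lemma}\label{lem:signs}
If $\omega\ge0$ and $\norm\omega_\theta\le1$, then $\lambda_m(B_\omega)\le8\,(2\Lambda_{\lceil m/32\rceil})^{2/q}$ for all $m\ge1$.
\end{lemma}

\begin{proof}
For $p=2$ we have $B_\omega\preceq B_{\omega(f)}$ for every $f$. So let $p<2$ and $\lambda=\lambda_m(B_\omega)>0$. With orthonormal eigenvectors $v_1,\dots,v_m$ for the $m$ largest eigenvalues, define $T:\R^m\to Y_\mu$ by $Tx=\sum_ix_i\lambda_i(B_\omega)^{-1/2}v_i$. Then $\norm T^2=1/\lambda$, and the vectors $x^j=T^*\phi_j$ satisfy
\[
 \sum_j\omega_j\,x^j\otimes x^j=I_m,\qquad\sum_j\omega_j|x^j|^2=m .
\]
Let $J=\{j\;|\;|x^j|^2\ge\frac m2\omega_j^{\theta-1}\}$. The indices outside $J$ contribute at most $m/2$ to the last sum.

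For uniformly distributed $\xi\in\{\pm1\}^m$ we have $\E\ip\xi x^4\le3|x|^4$, so the Paley--Zygmund inequality gives $\Prob(\ip\xi x^2\ge|x|^2/4)\ge3/16$. By averaging, there is a sign vector $\xi$ for which $J'=\{j\in J\;|\;\ip\xi{x^j}^2\ge|x^j|^2/4\}$ satisfies
\[
 \tr P\ge\frac{3m}{32},\qquad\text{where }P=\sum_{j\in J'}\omega_j\,x^j\otimes x^j\preceq I_m .
\]
For $k=\lceil m/32\rceil$ we have $\tr P\le k-1+m\lambda_k(P)$, and therefore $\lambda_k(P)\ge1/16$.

The element $w=\sqrt{\lambda/m}\,T\xi$ has norm at most one, so $f=(A_\mu^*w)^{[q-1]}\in\Omega$. For $j\in J'$,
\[
 |f_j|^{2-p}=|\ip w{\phi_j}|^{q-2}\ge\Big(\frac\lambda8\,\omega_j^{\theta-1}\Big)^{q/2-1}=\Big(\frac\lambda8\Big)^{q/2-1}\omega_j .
\]
Thus $T^*B_{\omega(f)}T\succeq(\lambda/8)^{q/2-1}P$, and
$\Lambda_k\ge\norm T^{-2}\lambda_k(T^*B_{\omega(f)}T)\ge\frac12(\lambda/8)^{q/2}$.
\end{proof}

\begin{thm}[Upper rates]\label{thm:rate}
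Suppose that assumption \ref{ass:besov} holds.
\begin{itemize}
\item[(1)] Let $b>0$ and $\Lambda_m\le C_\Lambda m^{-b}$ for all $m$. Then, for all $N$ and $0\le\delta\le\sqrt N$,
\begin{equation}\label{eq:rate}
 \sup_{\fd\in\Omega}\E D_R(f_{\hat\alpha},\fd)\le C\Big[\Big(\frac{\delta^2}N\Big)^{\frac b{2b+1}}+\frac1N\Big],
\end{equation}
where $C$ depends only on $p$, $M$, $b$ and $C_\Lambda$. The same bound holds for the a priori choice $\alpha=\max\{(\delta^2/N)^{b/(2b+1)},1/N\}$.
\item[(2)] With no assumption on $\Lambda_m$, the left-hand side of \eqref{eq:rate} is $o(N^{-1/3})$ for fixed $\delta$.
\end{itemize}
\end{thm}

\begin{proof}
(1) If $B\succeq0$, $\tr B\le1$ and $\lambda_m(B)\lesssim m^{-c}$, then $\tr[B(B+\eta)^{-1}]\lesssim\eta^{-1/c}$ for $0<\eta\le1$. For $c\le1$ this follows from the trace bound, and for $c>1$ by summing $\min\{1,\lambda_m(B)/\eta\}$. Taking $(c,\eta)=(b,\alpha)$ gives $\calN_{\omega^\dagger}(\alpha)\lesssim\alpha^{-1/b}$.

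Each $\omega\in W_\alpha$ equals $\alpha^{1/\theta}\omega'$ with $\norm{\omega'}_\theta\le1$, and $\calN_\omega(\alpha)=\calN_{\omega'}(\alpha^{2/q})$. By lemma \ref{lem:signs} we may take $(c,\eta)=(2b/q,\alpha^{2/q})$, which gives $\calN_\omega(\alpha)\lesssim\alpha^{-1/b}$. So $\calN(\alpha;\fd)\lesssim\alpha^{-1/b}$ by \eqref{eq:trace}. The a priori choice of $\alpha$ therefore satisfies \eqref{eq:balance}, and theorem \ref{thm:local} applies.

(2) Separating the first $n$ coordinates in \eqref{eq:trace} gives
$\calN(\alpha;\fd)\le n+2\alpha^{-1}(\sum_{j>n}a_j^q)^{2/q}$.
Hence $\alpha\calN(\alpha;\fd)\to0$ as $\alpha\to0$, uniformly on $\Omega$. For every $\eta>0$, the value $\alpha=\eta N^{-1/3}$ thus satisfies \eqref{eq:balance} with $K=1$ once $N$ is large. The constant in theorem \ref{thm:local} does not depend on $\eta$.
\end{proof}

\section{Optimality of the rates}\label{sec:lower}

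In this section assumption \ref{ass:besov} holds, $V$ has finite dimension and the $\epsilon_i$ are standard Gaussian. The minimax risk is
\[
 \calE(N,\delta)=\inf_{\hat f}\sup_{\fd\in\Omega}\E D_R(\hat f,\fd).
\]
The infimum is over all measurable $\ell^p$-valued functions of the data, which may depend on $A$, $\mu$ and $\delta$. For $g\in Y_\mu$ let $P_g$ be the law of $(u_i,g(u_i)+\delta\epsilon_i)_{i=1}^N$. For $\delta>0$ the Kullback--Leibler divergence is
\begin{equation}\label{eq:KL}
 \KL(P_g,P_{g'})=\norm{g-g'}_{Y_\mu}^2/(2\sigma^2).
\end{equation}

\subsection{Entropy of the source set}

Let $e^{H(t)}$ be the least number of closed balls of radius $t$ in $Y_\mu$ that cover $A_\mu\Omega$. The function $H$ is finite and nonincreasing, and it vanishes for $t\ge1$. We first show that it also controls the images of Bregman balls.

\begin{lemma}\label{lem:cover}
There are $c_1\ge1$ and $c_2>0$, depending only on $p$, such that the following hold.
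\begin{itemize}
\item[(a)] For $f_0\in\Omega$ and $0<s\le t$, the set $\{A_\mu f\;|\;f\in\ell^p,\ D_R(f,f_0)\le s\}$ can be covered by $e^{H(t)}$ balls of radius $c_1\sqrt{st}$.
\item[(b)] If $0<t\le c_2\Lambda_m$, then $H(t)\ge m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $R'(f_0)=A_\mu^*w_0$ with $\norm{w_0}\le1$, and put $\Delta(f)=R(f)-R(f_0)-\ip{R'(f_0)}{f-f_0}$. Then $0\le\Delta(f)\le D_R(f,f_0)$. Consider first $s=t$. Given $f$ with $D_R(f,f_0)\le t$, let $\tilde f$ minimize the coercive convex functional
\[
 \tilde f\mapsto\frac1{4t}\norm{A_\mu(\tilde f-f)}_{Y_\mu}^2+\Delta(\tilde f).
\]
Comparison with $f$ gives $\norm{A_\mu(\tilde f-f)}\le2t$. The optimality condition
\[
 R'(\tilde f)=A_\mu^*\Big(w_0+\frac1{2t}A_\mu(f-\tilde f)\Big)
\]
then shows that $\tilde f\in\Omega(2)=2^{q-1}\Omega$. Hence $e^{H(t)}$ balls of radius $(2^{q-1}+2)t\le2^qt$ suffice.

For general $s$, put $\rho=\sqrt{t/s}\ge1$. By \eqref{eq:Dlocal} there is $C_0=C_0(p)\ge1$ with $D_R(f_0+\rho h,f_0)\le C_0\rho^2D_R(f_0+h,f_0)$ for all $h$. By the first case, the dilation of our set by $\rho$ about $A_\mu f_0$ is covered by $e^{H(C_0t)}\le e^{H(t)}$ balls of radius $2^qC_0t$. This proves (a) with $c_1=2^qC_0$.

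(b) Let $f_0\in\Omega$, $x\in\ell^2$ and $h_j=\omega_j(f_0)^{1/2}x_j$. Then $h\in\ell^p$, and $D_R(f_0+h,f_0)\le C\norm x_2^2$ by \eqref{eq:Dlocal}. The operator $T:x\mapsto A_\mu h$ satisfies $TT^*=B_{\omega(f_0)}$. So the set in (a), with $s=t$, contains an $m$-dimensional Euclidean ball of radius $(t\lambda_m(B_{\omega(f_0)})/C)^{1/2}$. Comparing $m$-dimensional volumes and taking the supremum over $f_0$ gives
$e^{H(t)}\ge(\Lambda_m/(Cc_1^2t))^{m/2}$. Take $c_2=(e^2Cc_1^2)^{-1}$.
\end{proof}

An accurate estimator confines $A_\mu\fd$ to the image of a small Bregman ball. By the lemma, this forces a recursive inequality on $H$.

\begin{prop}\label{prop:fano}
Let $c_3=(16pqc_1^2)^{-1}$, $K\ge1$ and $t,\delta>0$. If $\calE(N,\delta)<c_3t/K$, then
\[
 H(t)\le2H(Kt)+\frac{K^2t^2}{\sigma^2}+\log4 .
\]
\end{prop}

\begin{proof}
A maximal subset of $A_\mu\Omega$ with mutual distances greater than $t$ has at least $e^{H(t)}$ points. Some ball of radius $Kt$, with centre $g_0$, contains $n\ge e^{H(t)-H(Kt)}$ of them. Call these $A_\mu f^1,\dots,A_\mu f^n$, with $f^i\in\Omega$.

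Put $s=t/(4c_1^2K)$. By hypothesis there is an estimator $\hat f$ with risk at most $s/(4pq)$ on $\Omega$. Consider the random list
\[
 \mathcal I=\{i\;|\;D_R(\hat f,f^i)\le s/(2pq)\}.
\]
By \eqref{eq:mazur}, any $i,k\in\mathcal I$ satisfy $D_R(f^i,f^k)\le s$. Lemma \ref{lem:cover}(a) covers the points $A_\mu f^i$, $i\in\mathcal I$, by $e^{H(Kt)}$ balls of radius $c_1\sqrt{sKt}=t/2$. Each ball contains at most one of the points, so $|\mathcal I|\le e^{H(Kt)}$ for all data.

Let $J$ be uniform on $\{1,\dots,n\}$. Let $P$ be the joint law of $J$ and data generated by $f^J$, and let $P'$ be the joint law of $J$ and independent data with law $P_{g_0}$. Markov's inequality gives $P(J\in\mathcal I)\ge1/2$, whereas $P'(J\in\mathcal I)\le e^{H(Kt)}/n$. By lemma \ref{lem:testing}(a) and \eqref{eq:KL},
\[
 \frac12\big(\log n-H(Kt)\big)-\log2\le\KL(P,P')\le\frac{K^2t^2}{2\sigma^2}.
\]
Insert the lower bound for $n$.
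\end{proof}

\subsection{Characterization of the attainable rates}

\begin{thm}[Main result]\label{thm:main}
In the setting of this section, fix $\delta>0$ and $b>0$. The following are equivalent:
\begin{itemize}
\item[(i)] $\Lambda_m=O(m^{-b})$;
\item[(ii)] $\sup_{\fd\in\Omega}\E D_R(f_{\hat\alpha},\fd)=O(N^{-b/(2b+1)})$;
\item[(iii)] $\calE(N,\delta)=O(N^{-b/(2b+1)})$;
\item[(iv)] $H(t)=O(t^{-1/b})$ as $t\to0$.
\end{itemize}
Moreover, if $\Lambda_m\simeq m^{-b}$, then, uniformly in $N$ and $0<\delta\le\sqrt N$,
\begin{equation}\label{eq:twosided}
 \Big(\frac{\delta^2}N\Big)^{\frac b{2b+1}}\lesssim\calE(N,\delta)\le\sup_{\fd\in\Omega}\E D_R(f_{\hat\alpha},\fd)
 \lesssim\Big(\frac{\delta^2}N\Big)^{\frac b{2b+1}}+\frac1N .
\end{equation}
\end{thm}

\begin{proof}
Theorem \ref{thm:rate} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate.

Assume (iii) and put $K=4^b$. For $t\le1$ let $N=\lceil C_1t^{-2-1/b}\rceil$, with $C_1$ independent of $t$ and so large that $\calE(N,\delta)<c_3t/K$. Proposition \ref{prop:fano} gives
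\[
 H(t)\le2H(4^bt)+C_2t^{-1/b}.
\]
Since $H$ vanishes on $[1,\infty)$, iteration yields $H(t)\le C_2t^{-1/b}\sum_{k\ge0}2^k4^{-k}$. This is (iv).

If (iv) holds and $\Lambda_m>0$, then lemma \ref{lem:cover}(b) gives $m\le H(c_2\Lambda_m)\lesssim\Lambda_m^{-1/b}$. This is (i).

It remains to prove the first inequality in \eqref{eq:twosided}. The function $H$ does not depend on $N$ or $\delta$. By (iv) and lemma \ref{lem:cover}(b) there are $c,C>0$ with $ct^{-1/b}-1\le H(t)\le Ct^{-1/b}$ for all $t>0$. Fix $K\ge1$ with $2CK^{-1/b}\le c/2$, and let $t=\eta\sigma^{2b/(2b+1)}$. If $\calE(N,\delta)<c_3t/K$, then proposition \ref{prop:fano} gives $\frac c2t^{-1/b}\le K^2t^2/\sigma^2+3$. Multiplying by $\sigma^{2/(2b+1)}\le1$, we obtain
\[
 \tfrac c2\,\eta^{-1/b}\le K^2\eta^2+3 .
\]
This fails for a sufficiently small fixed $\eta$. For that $\eta$ we have $\calE(N,\delta)\ge c_3t/K$.
\end{proof}

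\begin{cor}\label{cor:exponent}
Let $A_\mu$ have infinite rank, fix $\delta>0$, and put $b_*=\sup\{b\;|\;\Lambda_m=O(m^{-b})\}\in[1,\infty]$. Then
\[
 \sup\{\gamma\;|\;\calE(N,\delta)=O(N^{-\gamma})\}=\frac1{2+1/b_*},
\]
and the same holds with the worst-case risk of $f_{\hat\alpha}$ in place of $\calE(N,\delta)$.
\end{cor}

\begin{proof}
Theorem \ref{thm:main} decides every $\gamma\in(0,1/2)$. So it suffices to show that $N^\gamma\calE(N,\delta)$ is unbounded for $\gamma>1/2$. Put $\nu=1-1/(2\gamma)$ and $\Phi(w)=\norm{A_\mu^*w}_q^q$. As $A_\mu$ is compact, $\Phi$ is weakly sequentially continuous. As the rank is infinite, there are $v\perp\ker A_\mu^*$ with $\norm v=1/2$ for which $\eta=\Phi(v)>0$ is arbitrarily small.

Let $w$ minimize $\Phi(w)^\nu+4\eta^\nu\norm{w-v}$. Comparison with $v$ gives $\norm{w-v}\le1/4$ and $\Phi(w)\le\eta$. In particular $\norm w\le1$ and $\Phi(w)>0$. The element $f=(A_\mu^*w)^{[q-1]}\in\Omega$ satisfies $D_R(f,0)=\ip w{A_\mu f}=\Phi(w)$ and $\nabla\Phi(w)=qA_\mu f$. Minimality gives $\nu\Phi(w)^{\nu-1}\norm{\nabla\Phi(w)}\le4\eta^\nu$, so that
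\[
 0<\norm{A_\mu f}\lesssim\eta^\nu D_R(f,0)^{1/(2\gamma)}\le\eta .
\]
Take $N=\lfloor\delta^2/\norm{A_\mu f}^2\rfloor$. By \eqref{eq:KL} and lemma \ref{lem:testing}(b),
$\calE(N,\delta)\gtrsim D_R(f,0)\gtrsim\eta^{-2\gamma\nu}N^{-\gamma}$. Let $\eta\to0$.
\end{proof}

\begin{rem}[Perturbations of rank one]\label{rem:rankone}
Let $\mu$ be uniform on $[0,2\pi)$, $V=\R$, $\chi_j(u)=\cos(ju)$ and $\nu>1/q$. With a normalizing constant $c$, define
\[
 Ae_j=cj^{-\nu}\chi_j,\qquad A'e_j=cj^{-\nu}(1+\chi_j).
\]
For $A$, the operator $B_{\omega(f)}$ is diagonal with entries $\simeq j^{-q\nu}|w_j|^{q-2}$, where $w_j=\ip w{\chi_j}$. At most $2m$ indices satisfy $j\le m$ or $w_j^2>1/m$. Together with the choice $w=m^{-1/2}\sum_{j\le m}\chi_j$, this gives $\Lambda_m\simeq m^{-(q\nu+q/2-1)}$.

For $A'$ we have $\omega_j(f)\lesssim j^{-\nu(q-2)}$ on the source set, and $w=1$ attains this bound for all $j$ at once. The operator $\sum_jj^{-q\nu}(1+\chi_j)\otimes(1+\chi_j)$ differs from $\sum_jj^{-q\nu}\chi_j\otimes\chi_j$ by rank at most two. Hence $\Lambda_m\simeq m^{-q\nu}$.

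For $p<2$ the two minimax exponents are therefore different, although $A'-A$ has rank one. Letting $\nu\downarrow1/q$ for $A'$ also shows that no exponent above $1/3$ is valid for all operators satisfying assumption \ref{ass:besov}.
\end{rem}

\begin{rem}[The term $1/N$]\label{rem:floor}
Let $U=\{0,1,2\}$, $V=\R$, $\phi_j=\frac12{\bf 1}_{\{0,j\}}$ for $j=1,2$, and $\phi_j=0$ otherwise. Then $\Lambda_m\le2^bm^{-b}$ for all $b$ and $\mu$. Take $\mu(\{1\})=\mu(\{2\})=1/(4N)$. The source elements $\frac12{\bf 1}_{\{0\}}+\sqrt N\,{\bf 1}_{\{i\}}$ define $f^1,f^2\in\Omega$ with
\[
 (f_j^i)^{p-1}=\frac{\mu(\{0\})}4+\frac{{\bf 1}\{i=j\}}{8\sqrt N},\qquad i,j=1,2 .
\]
Thus $D_R(f^1,f^2)\gtrsim1/N$ and $(Af^1)(0)=(Af^2)(0)$. All design points equal $0$ with probability at least $1/2$, so lemma \ref{lem:testing}(b) gives $\calE(N,\delta)\gtrsim1/N$ for every $\delta\ge0$. No estimator can therefore improve the term $1/N$ in \eqref{eq:rate} uniformly in $\mu$.
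\end{rem}

\section{X-ray tomography with random angles}\label{sec:xray}

We return to the semidiscrete Radon transform of \cite[Sec.~6.1]{BBHR}. Let $\mathcal O\subset\R^2$ be a bounded domain, $U=[0,2\pi)$ and $V=\R^{n_0}$. For detector cells $I_1,\dots,I_{n_0}$ with midpoints $s_l$ and a compactly supported profile $\rho$, set
\[
 [(Af)(u)]_l=\int_{\mathcal O}f(x)\rho_l(x,u)\,dx,\qquad
 \rho_l(x,u)=\rho\Big(\frac{x_1\cos u+x_2\sin u-s_l}{|I_l|}\Big).
\]
As there, the penalty is the $B^s_{pp}$ penalty with $s/2\ge1/p-1/2$, built on an orthonormal basis of $L^2(\mathcal O)$. In particular $c_j\ge1$. The proof of \cite[Prop.~6.1]{BBHR} uses $\rho\in C^1$, which is the case $k=1$ below.

\begin{prop}\label{prop:radon}
Let $\rho\in C^k$ with $k\ge1$. After normalization of $A$, assumption \ref{ass:besov} holds and $\Lambda_m\le Cm^{-2k-2/p}$ with $C$ independent of $\mu$. Consequently, for $\delta\le\sqrt N$ and uniformly in $\mu$,
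\[
 \sup_{\fd\in\Omega}\E D_R(f_{\hat\alpha},\fd)\lesssim\Big(\frac{\delta^2}N\Big)^{\frac{2kp+2}{(4k+1)p+4}}+\frac1N .
\]
\end{prop}

\begin{proof}
Since $c_j\ge1$, Bessel's inequality gives
\[
 \sum_j\norm{\phi_j}_{H^k(U;V)}^2\le\sum_{l=1}^{n_0}\sum_{i=0}^k\norm{\partial_u^i\rho_l}_{L^2(\mathcal O\times U)}^2<\infty .
\]
By Sobolev embedding, $(a_j)\in\ell^2\subset\ell^q$.

We approximate by piecewise polynomials on a partition adapted to $\mu$, following Birman and Solomyak \cite{BS}. Cut $U$ at the points $2\pi i/n$ and at the $i/n$-quantiles of $\mu$. This gives at most $2n$ intervals $I=[x,x')$ with $|I|\le2\pi/n$ and $\mu((x,x'))\le1/n$. On each $I$ let $\Pi g$ be the Taylor polynomial of $g$ at $x$ of degree $k-1$. The error vanishes at $x$, and on $I$ it is at most $|I|^{k-1/2}\norm{g^{(k)}}_{L^2(I)}$. Therefore
\[
 \norm{g-\Pi g}_{Y_\mu}^2\lesssim n^{-2k}\norm g_{H^k}^2 .
\]
Fix $f\in\Omega$. Let $E\subset Y_\mu$ be spanned by these piecewise polynomials and by the $\phi_j$ with $|f_j|^p>1/n$. Its dimension is at most $n'=(2kn_0+1)n$. With $P^\perp$ the projection onto $E^\perp$,
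\[
 n\,\lambda_{n'+n}(B_{\omega(f)})\le\tr(P^\perp B_{\omega(f)})=\sum_j|f_j|^{2-p}\norm{P^\perp\phi_j}_{Y_\mu}^2\lesssim n^{1-2/p}\,n^{-2k}.
\]
This proves the bound on $\Lambda_m$. Apply theorem \ref{thm:rate} with $b=2k+2/p$.
\end{proof}

For $k=1$ and $p=2$, $3/2$, $4/3$ the exponents are $3/7$, $10/23$, $7/16$. For a smooth profile every exponent below $1/2$ is attained. This does not conflict with the decay $N^{-1/3}$ seen in the experiments of \cite{BBHR}, which use the larger parameter $\alpha\simeq N^{-1/3}$.

\section{Conclusions}

For Besov penalties with $1<p\le2$, the numbers $\Lambda_m$ play the part that the covariance eigenvalues play in Hilbert spaces. Their decay is necessary and sufficient for each rate $N^{-\gamma}$, $\gamma<1/2$, on the classical source set, and one data-driven Tikhonov estimator attains all such rates that are attainable. We do not know whether theorem \ref{thm:general} has a converse for general norms. The case $p=1$, where \eqref{eq:mazur} degenerates, and the exact rate for a fixed design measure as $\delta\to0$ are also not covered.

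\appendix
\section{Technical lemmas}

\begin{lemma}\label{lem:scalar}
For real $x$ and $x'=x+h$ with $h\ne0$, let $D=(x'^{[p-1]}-x^{[p-1]})h$ and $\dist=|x'^{[p/2]}-x^{[p/2]}|$. Then $D\simeq h^2(|x|+|h|)^{p-2}$ and $\frac4{pq}\dist^2\le D\le2\dist^2$.
\end{lemma}

\begin{proof}
We have $D=(p-1)h^2\int_0^1|x+th|^{p-2}dt\ge(p-1)h^2(|x|+|h|)^{p-2}$. If $|h|\le|x|/2$, the reverse bound follows from $|x+th|\ge(|x|+|h|)/3$. Otherwise it follows from $D\le2(|x|+|h|)^{p-1}|h|$ and $|x|+|h|\le3|h|$.

The Cauchy--Schwarz inequality applied to $\dist=\frac p2|h|\int_0^1|x+th|^{p/2-1}dt$ gives $\dist^2\le\frac{pq}4D$. Finally, $|x|^{p-1}|x'|+|x||x'|^{p-1}$ lies between $2|xx'|^{p/2}$ and $|x|^p+|x'|^p$. Hence $D\le\dist^2$ if $xx'\ge0$, and $D\le2\dist^2$ otherwise.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\xi_1,\dots,\xi_N$ be independent real random variables.
\begin{itemize}
\item[(a)] If they are centred and $r\ge2$, then
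$\E|\sum_i\xi_i|^r\le C_r\big[(\sum_i\E\xi_i^2)^{r/2}+\sum_i\E|\xi_i|^r\big]$.
\item[(b)] If they take values in $[0,1]$, then $\E\exp(\sum_i\xi_i)\le\exp((e-1)\sum_i\E\xi_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Rosenthal's inequality \cite{Ros}. Part (b) follows from $e^x\le1+(e-1)x$ on $[0,1]$.
\end{proof}

The last lemma contains the standard arguments of Fano and Le Cam.

\begin{lemma}\label{lem:testing}
\begin{itemize}
\item[(a)] For probability measures $P,P'$ and an event $F$, we have $\KL(P,P')\ge P(F)\log(1/P'(F))-\log2$.
\item[(b)] If the data laws of $f,f'\in\Omega$ have total variation distance at most $1/2$, then $\calE(N,\delta)\ge D_R(f,f')/(4pq)$. This applies in particular if their Kullback--Leibler divergence is at most $1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply the data processing inequality to the indicator of $F$ and bound the binary entropy by $\log2$. For (b), \eqref{eq:mazur} gives $D_R(\hat f,f)+D_R(\hat f,f')\ge D_R(f,f')/(pq)$. Integrate this against the minimum of the two laws, which has mass at least $1/2$. The last statement follows from Pinsker's inequality.
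\end{proof}

\begin{thebibliography}{99}
\bibitem{AM} A.~El Alaoui and M.~W. Mahoney, \emph{Fast randomized kernel ridge regression with statistical guarantees}, Adv. Neural Inf. Process. Syst. 28 (2015).
\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak, \emph{Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$}, Mat. Sb. 73 (1967).
\bibitem{BM} G.~Blanchard and N.~M\"ucke, \emph{Optimal rates for regularization of statistical inverse learning problems}, Found. Comput. Math. 18 (2018).
\bibitem{BBHR} T.~A. Bubba, M.~Burger, T.~Helin and L.~Ratti, \emph{Convex regularization in statistical inverse learning problems}, arXiv:2102.09526.
\bibitem{BHLR} T.~A. Bubba, T.~Heikkil\"a, D.~Labate and L.~Ratti, \emph{Regularization with optimal space-time priors}, arXiv:2405.06337.
\bibitem{BR} T.~A. Bubba and L.~Ratti, \emph{Shearlet-based regularization in statistical inverse learning with an application to X-ray tomography}, Inverse Problems 38 (2022).
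\bibitem{BHK} M.~Burger, T.~Helin and H.~Kekkonen, \emph{Large noise in variational regularization}, Trans. Math. Appl. 2 (2018).
\bibitem{BO} M.~Burger and S.~Osher, \emph{Convergence rates of convex variational regularization}, Inverse Problems 20 (2004).
\bibitem{CDV} A.~Caponnetto and E.~De Vito, \emph{Optimal rates for the regularized least-squares algorithm}, Found. Comput. Math. 7 (2007).
\bibitem{JR} D.~K. Joseph and M.~P. Rajan, \emph{Regularization of statistical inverse problems on non-reflexive Banach spaces}, arXiv:2608.17533.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz, \emph{The equivalence of two extremum problems}, Canad. J. Math. 12 (1960).
\bibitem{Lepskii} O.~V. Lepskii, \emph{On a problem of adaptive estimation in Gaussian white noise}, Theory Probab. Appl. 35 (1990).
\bibitem{Lewis} D.~R. Lewis, \emph{Finite dimensional subspaces of $L_p$}, Studia Math. 63 (1978).
\bibitem{LMP} S.~Lu, P.~Math\'e and S.~V. Pereverzev, \emph{Balancing principle in supervised learning for a general regularization scheme}, Appl. Comput. Harmon. Anal. 48 (2020).
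\bibitem{RBHR} A.~Rastogi, T.~A. Bubba, T.~Helin and L.~Ratti, \emph{Statistical inverse learning and $\ell^1$-regularization}, arXiv:2607.07468.
\bibitem{RHM} A.~Rastogi, T.~Helin and N.~M\"ucke, \emph{Statistical inverse learning problems with random observations}, arXiv:2312.15341.
\bibitem{Ros} H.~P. Rosenthal, \emph{On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables}, Israel J. Math. 8 (1970).
\bibitem{WSH} F.~Weidling, B.~Sprung and T.~Hohage, \emph{Optimal convergence rates for Tikhonov regularization in Besov spaces}, SIAM J. Numer. Anal. 58 (2020).
\bibitem{YB} Y.~Yang and A.~Barron, \emph{Information-theoretic determination of minimax rates of convergence}, Ann. Statist. 27 (1999).
\end{thebibliography}

\end{document}
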